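# Exact Embedding Complexity and Nearly Smallest Formulations for SOS2 Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many inequalities a mixed integer programming (MIP) formulation needs to model a Special Ordered Set of type 2 (SOS2) with $n\ge2$ segments. All inequalities are counted, including variable bounds, and equations are free. Let $m=\lceil\log_2 n\rceil$. For ideal formulations that assign one 0-1 code to each segment, the minimum is exactly $n+2m-1$ if $n\le 3\cdot2^{m-2}$ and $n+2m$ otherwise, whether or not continuous auxiliary variables are allowed. This closes the gap in Vielma's bounds on the embedding complexity of SOS2. Without idealness the logarithmic term can be halved: we give a sharp, non-extended 0-1 formulation with integer coefficients and at most $n+m+10$ inequalities. It is within nine inequalities of optimal among all MIP formulations with rational coefficients. Rationality cannot be dropped from this statement. With real coefficients and $n$ large, the minimum lies between $n+\frac12\log_2n$ and $n+0.947\log_2 n$.

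**Key words:** mixed integer programming; SOS2; embedding complexity; extended formulations; relaxation complexity

## 1. Introduction

The standard model of a continuous piecewise linear function with $n$ pieces writes each point of its graph as a convex combination of the $n+1$ breakpoints. The weights $\lambda$ must satisfy the SOS2 constraint of Beale and Tomlin [3],

$$\lambda\in X:=\bigcup_{i=1}^nP^i,\qquad P^i:=\operatorname{conv}\{e^i,e^{i+1}\}\subseteq\mathbb R^{n+1}.\tag{1}$$

Vielma and Nemhauser [13] modeled (1) with the bounds $\lambda\ge0$, one equation and $2\lceil\log_2n\rceil$ further inequalities. Their formulation is ideal: the extreme points of its linear programming relaxation satisfy the integrality constraints. The zig-zag formulations of Huchette and Vielma [7] have the same size and strength.

To decide whether such formulations can be improved, Vielma [11] introduced the *embedding complexity* $\mathrm{mc}$ and the *relaxation complexity* $\mathrm{rc}$. These are the sizes of the smallest ideal and the smallest arbitrary formulation that assign one 0-1 code to each $P^i$ and use no other auxiliary variables. Allowing continuous auxiliary variables gives the measures $\mathrm{xmc}$ and $\mathrm{xrc}$. He proved that $2\lceil\log_2n\rceil$ general (non-bound) inequalities is optimal in the ideal, non-extended case. For the total size he obtained [11, Corollary 7]

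$$n+1\le \mathrm{xmc}\le \mathrm{mc}\le n+1+2\lceil\log_2n\rceil.\tag{2}$$

The journal version [12, Proposition 3] raises the lower bound on $\mathrm{mc}$ to $n+1+\lceil\log_2n\rceil$. (Its figures are larger by two because it counts the equation twice.)

Less is known about $\mathrm{rc}$. Four general inequalities suffice, but that construction has $2n+5$ inequalities in total, and the accompanying lower bound is $2$ [11, Corollary 3]. An ideal formulation with four general inequalities appears in [6], but it needs a branching scheme beyond ordinary integrality. We know of no earlier MIP formulation of (1) with $n+(2-\varepsilon)\log_2 n$ inequalities. Writing $m=\lceil\log_2n\rceil$, we make the following contributions.

1. **Exact embedding complexity, with or without extension.** We show that $\mathrm{mc}=\mathrm{xmc}$, and that the common value is $n+2m-1$ if $n\le3\cdot2^{m-2}$ and $n+2m$ otherwise (Theorem 1). The lower bound also covers general integer codes, as long as there is one code per segment.

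2. **Smallest rational formulations, up to an additive constant.** Every rational MIP formulation of (1) has at least $n+m+1$ inequalities, whatever integer and continuous auxiliary variables it uses. We construct a sharp, non-extended 0-1 formulation with at most $n+m+10$ (Theorem 2).

3. **The effect of irrational coefficients.** With real coefficients, $n+1+\frac12\log_2n$ inequalities are necessary and $n+3\log_9n+O(\log\log n)$ suffice (Theorem 3). As $3\log_9n\approx0.946\log_2n$, irrational coefficients save $\Theta(\log n)$ inequalities. For pure integer formulations, such savings were found in [1, 2], answering a question of Kaibel and Weltge [8].

We write $[n]=\{1,\dots,n\}$, $V=[n+1]$ and $\Delta=\{\lambda\in\mathbb R^V_+:\sum_v\lambda_v=1\}$. Unit vectors are denoted $e^j$, and $\operatorname{supp}\lambda$ is the support of $\lambda$. Throughout, $n\ge2$ and $m=\lceil\log_2n\rceil$.

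Section 2 gives the definitions and some basic lemmas. Sections 3, 4 and 5 prove the three theorems, and Section 6 compares the complexity measures.

## 2. Formulations and complexity

For a polyhedron $R$ let $\operatorname{size}(R)$ be its number of facets. This is the least number of inequalities that describe $R$ when equations are free.

**Definition 1 (MIP Formulation).** For a polyhedron $R\subseteq\mathbb R^V\times\mathbb R^k\times\mathbb R^q$ let $R(y)=\{\lambda:(\lambda,y,z)\in R\text{ for some }z\}$. We call $R$ a *MIP formulation* if $\bigcup_{y\in\mathbb Z^k}R(y)=X$. It is *non-extended* if $q=0$, and *sharp* if its projection onto $\lambda$ is $\Delta$.

An *encoding* is a sequence $H=(h^i)_{i=1}^n$ of distinct vectors in $\{0,1\}^k$, called codes. A MIP formulation *has encoding $H$* if $R(h^i)=P^i$ for all $i$ and $R(y)=\emptyset$ for all other $y\in\mathbb Z^k$. The *embedding formulation* of $H$ is

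$$Q(H)=\operatorname{conv}\Big(\bigcup_{i=1}^nP^i\times\{h^i\}\Big).$$

It is the only ideal, rational, non-extended formulation with encoding $H$ [11, Proposition 1].

**Definition 2 (Complexity Measures [11]).** With all minima taken over all encodings $H$:

- $\mathrm{mc}(n)$ is the least size of $Q(H)$;
- $\mathrm{xmc}(n)$ is the least size of a polyhedron whose projection onto $(\lambda,y)$ is $Q(H)$;
- $\mathrm{rc}(n)$ is the least size of a non-extended formulation with encoding $H$;
- $\mathrm{xrc}(n)$ is the least size of any formulation with encoding $H$.

We write $\mathrm{rc}_{\mathbb Q}(n)$ and $\mathrm{xrc}_{\mathbb Q}(n)$ when only rational polyhedra are allowed.

### 2.1. Steps of an encoding

Set $h^0=h^1$ and $h^{n+1}=h^n$. For $v\in V$, *step $v$* is the segment $S_v=\operatorname{conv}\{h^{v-1},h^v\}$. Since $Q(H)$ is the convex hull of the sets $\{e^v\}\times S_v$,

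$$Q(H)=\Big\{(\lambda,y):\lambda\in\Delta,\ y\in\sum_{v\in V}\lambda_vS_v\Big\}.\tag{3}$$

For a finite set $B$ of linear forms on $\mathbb R^k$ define

$$Q(H,B)=\Big\{(\lambda,y):\lambda\in\Delta,\ \ b(y)\le\sum_{v\in V}\lambda_v\max\{b(h^{v-1}),b(h^v)\}\ \ \forall b\in B\Big\}.\tag{4}$$

This polyhedron contains $Q(H)$ and has size at most $n+1+|B|$. The forms $\pm y_j$ give the inequalities

$$\sum_v\lambda_v\min\{h_j^{v-1},h_j^v\}\le y_j\le\sum_v\lambda_v\max\{h_j^{v-1},h_j^v\}.\tag{5}$$

**Lemma 1.** *Let $H$ be an encoding.*

1. *If $(\lambda,y)\in\Delta\times\mathbb Z^k$ satisfies (5) for some $j$, then $y_j\in\{h^{v-1}_j,h^v_j\}$ for all $v\in\operatorname{supp}\lambda$.*
2. *Suppose every $(\lambda,y)\in Q(H,B)$ with $y\in\mathbb Z^k$ satisfies $y\in\{h^{v-1},h^v\}$ for all $v\in\operatorname{supp}\lambda$. Then $Q(H,B)$ is a sharp formulation with encoding $H$.*

*Proof.* By (5), $y_j\in\{0,1\}$. If $y_j=0$, every minimum with positive weight is $0$. If $y_j=1$, every maximum with positive weight is $1$. This proves part 1.

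In part 2, $y=h^i$ for a unique $i\in[n]$. This code is an endpoint of steps $i$ and $i+1$ only, so $\lambda\in P^i$. The reverse inclusion and sharpness follow from $Q(H)\subseteq Q(H,B)$. □

We will use the reflected Gray code $G_r$, an ordering of $\{0,1\}^r$. The list $G_0$ consists of the empty word. The list $G_{r+1}$ is $G_r$ with $0$ appended to each word, followed by $G_r$ in reverse order with $1$ appended. Consecutive words differ in one coordinate, and $G_r$ ends with $e^r$ for $r\geq1$. Induction then gives the following property.

**(G)** If two consecutive words differ in coordinate $l\ge2$, then both have their first $1$ in coordinate $l-1$.

### 2.2. Empty families

Our lower bounds use the following property of codes.

**Definition 3.** A family of points $x^1,\dots,x^n$ is *empty* if no combination $\sum_i\nu_ix^i$ with $\nu\in\mathbb Z^n$ and $\sum_i\nu_i=1$ equals a convex combination of the $x^i$ with at least two positive weights. Its *dimension* is that of its affine hull.

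Subfamilies of an empty family are empty, and affine isomorphisms preserve emptiness.

**Lemma 2.** *Let $R$ be a polyhedron with $R(y)\subseteq X$ for all $y\in\mathbb Z^k$. Let $h^1,\dots,h^n\in\mathbb Z^k$ be such that $R(h^i)$ contains two distinct points of $P^i$. Let $\pi$ be a linear map on $\mathbb R^k$ such that each vector in $\ker\pi$ is the $y$-component of a vector in the lineality space of $R$. Then $\pi(h^1),\dots,\pi(h^n)$ is empty.*

*Proof.* Suppose $\pi(y)=\pi(\sum_i\mu_ih^i)$, where $y=\sum_i\nu_ih^i\in\mathbb Z^k$ and $\mu$ is a vector of convex weights with at least two positive entries. Then $y=\sum_i\mu_ih^i+\delta_y$ for some $\delta$ in the lineality space. By convexity, $R(y)\supseteq\delta_\lambda+\sum_i\mu_iR(h^i)$. No two of the segments $P^i$ are parallel, so this set contains a nondegenerate parallelogram. It therefore cannot lie in $X$, which is a finite union of segments. □

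The next lemma is the classical parity argument. See [9] for its use in bounding the number of integer variables.

**Lemma 3.** *An empty family of rational points of dimension $r$ has at most $2^r$ members.*

*Proof.* The differences $x^i-x^1$ generate a group $G\cong\mathbb Z^r$. If there are more than $2^r$ members, then $x^i-x^j\in2G$ for some $i\ne j$. Hence $(x^i+x^j)/2\in x^j+G$, which contradicts emptiness. □

## 3. Embedding complexity for SOS2 constraints

Both bounds of this section are expressed through

$$\gamma(n)=\min\{t+2r:\ t,r\in\mathbb Z_+,\ (t+1)2^r\ge n\}.$$

We need the following consequence of Farkas' lemma. Write a nonempty polyhedron as $R=\{\xi\in\operatorname{aff}R:s_j(\xi)\ge0,\ j\in[N]\}$, with one affine function $s_j$ per facet. If an affine function $f$ has minimum $0$ on $R$, then

$$f=\sum_{j\in A}\alpha_js_j\ \text{ on }\operatorname{aff}R,\qquad\text{for some }A\subseteq[N]\text{ and }\alpha_j>0.\tag{6}$$

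The next lemma iterates the disjoint facet argument of Grande, Padrol and Sanyal [5, Lemma 2.3]. We include the proof because our polyhedra may be unbounded. Recall that a zonotope is a Minkowski sum of segments.

**Lemma 4.** *If a polyhedron $R$ projects onto a zonotope of dimension $r$, then $\operatorname{size}(R)\ge2r$.*

*Proof.* We use induction on $r$; the case $r=0$ is trivial. For $r\ge1$ the zonotope has two opposite facets, both zonotopes of dimension $r-1$. Their inequalities pull back to affine functions $f^+,f^-\ge0$ on $R$, which we scale so that $f^++f^-=1$. Let $A^+,A^-\ne\emptyset$ be their index sets in (6).

If $|A^+|\ge2$, at least two inequalities become equations on the face $R\cap\{f^+=0\}$. The case $|A^-|\ge2$ is symmetric. Otherwise $A^+=\{j\}$ and $A^-=\{j'\}$, with $j\ne j'$ because $f^+$ and $f^-$ have different zeros. On $\operatorname{aff}R\cap\{s_j=0\}$ we have $f^-=1$, so $s_{j'}\ge0$ is redundant there.

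In every case, a polyhedron of size at most $\operatorname{size}(R)-2$ projects onto a zonotope of dimension $r-1$. □

**Proposition 1.** *Let $H$ be an encoding or, more generally, a sequence of $n$ vectors in $\mathbb Z^k$ for which $Q(H)$ is a MIP formulation. Every polyhedron $R$ that projects onto $Q(H)$ has $\operatorname{size}(R)\ge n+1+\gamma(n)$.*

*Proof.* Take $R$ of minimum size $N$. Each $\lambda_v$ has minimum $0$ on $R$ and is not identically zero there. By (6),

$$\lambda_v=\sum_{j\in A_v}\alpha_{vj}s_j,\qquad A_v\ne\emptyset,\quad\alpha_{vj}>0.$$

*The sets $A_v$ are pairwise disjoint.* Suppose $j\in A_u\cap A_v$ with $u\ne v$. Each vertex of $Q(H)$ has $\lambda_u=0$ or $\lambda_v=0$, so $s_j$ vanishes on all its preimages in $R$. Then the facet $R\cap\{s_j=0\}$ also projects onto $Q(H)$, contradicting the minimality of $N$.

Let $F=\{v:|A_v|=1\}$, $t=|V\setminus F|$ and $r=\dim\operatorname{span}\{h^v-h^{v-1}:v\in F\}$. By disjointness,

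$$\Big|\bigcup_vA_v\Big|\ge|F|+2t=n+1+t.$$

*There are at least $2r$ further facets.* We may assume $F\ne\emptyset$. Intersect $R$ with the equations $\lambda_v=1/|F|$ for $v\in F$, and $s_j=0$ for $j\in A_v$, $v\notin F$. The latter equations say exactly that $\lambda_v=0$ for $v\notin F$. On $\operatorname{aff}R$, the equations together fix every $s_j$ with $j\in\bigcup_vA_v$ at a nonnegative value. The resulting section therefore has size at most $N-(n+1+t)$. By (3), it projects onto the $r$-dimensional zonotope $\frac1{|F|}\sum_{v\in F}S_v$. Lemma 4 gives

$$N\ge n+1+t+2r.$$

*The pair $(t,r)$ is feasible for $\gamma(n)$.* Cut the sequence $h^1,\dots,h^n$ between $h^{v-1}$ and $h^v$ for each $v\in\{2,\dots,n\}\setminus F$. This leaves at most $t+1$ runs, each of dimension at most $r$. The family $H$ is empty by Lemma 2, applied to $Q(H)$ with $\pi$ the identity. By Lemma 3 each run has at most $2^r$ members, so $n\le(t+1)2^r$. □

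The matching construction uses the fact that a bit which changes only once makes one bound redundant. This was observed for Gray codes in [12, Corollary 3].

**Proposition 2.** *There is an encoding $H$ with $\operatorname{size}(Q(H))\le n+1+\gamma(n)$.*

*Proof.* Let $(t,r)$ attain $\gamma(n)$. For $b=0,\dots,t$, list the words $(g,e^1+\dots+e^b)\in\{0,1\}^r\times\{0,1\}^t$, where $g$ runs through $G_r$ forwards for even $b$ and backwards for odd $b$. Let $H$ consist of the first $n$ words of the concatenated list. Optimality of $(t,r)$ gives $t\,2^r<n$, so all $t+1$ blocks are used.

Each step changes at most one coordinate. Hence $\sum_v\lambda_vS_v$ is a box, and $Q(H)$ is described by $\lambda\in\Delta$ and the $2(r+t)$ inequalities (5). Each of the last $t$ coordinates changes in exactly one step $v$, and its two inequalities (5) then imply $\lambda_v\ge0$. Deleting these $t$ distinct bounds leaves $n+1+t+2r$ inequalities. □

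**Theorem 1.** *For every $n\ge2$,*

$$\mathrm{mc}(n)=\mathrm{xmc}(n)=\begin{cases}n+2m-1&\text{if }n\le3\cdot2^{m-2},\\ n+2m&\text{otherwise.}\end{cases}$$

*Proof.* By Propositions 1 and 2, both quantities equal $n+1+\gamma(n)$. If $t\ge3$, replacing $(t,r)$ by $(t-2,r+1)$ preserves both feasibility and cost. We may therefore take $t\le2$.

The least cost is $2m$ for $t=0$ and $2m-1$ for $t=1$. For $t=2$ we need $r\ge m-2$, since $n>2^{m-1}$. The value $r=m-2$, of cost $2m-2$, is feasible exactly when $n\le3\cdot2^{m-2}$. Larger $r$ cost at least $2m$. □

## 4. Bounds on rational relaxation complexity

### 4.1. Lower bound

The next proposition applies to every MIP formulation. The integer variables may be unbounded, and a segment may be covered by many values of $y$.

**Proposition 3.** *If $R$ is a MIP formulation, there is an empty family of $n$ points of dimension at most $\operatorname{size}(R)-n-1$. If $R$ is rational, the points can be taken rational.*

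*Proof.* Since $\mathbb Z^k$ is countable, for each $i$ there is $h^i\in\mathbb Z^k$ such that $R(h^i)$ contains two distinct points of $P^i$. Intersect $R$ with the equations $y\in\operatorname{aff}\{h^1,\dots,h^n\}$. This does not increase the size, and it preserves rationality, the sets $R(h^i)$, and the inclusions $R(y)\subseteq X$ for integer $y$. We keep the name $R$ and let $N$ be its size.

Let $D$ be the linear space parallel to $\operatorname{aff}R$, and let $\sigma:D\to\mathbb R^N$ be the linear part of $(s_1,\dots,s_N)$. Its kernel $\Lambda$ is the lineality space of $R$. Let $D_y,\Lambda_y$ be the projections of $D,\Lambda$ onto $y$. Let $D_0,\Lambda_0$ be the subspaces of $D,\Lambda$ on which $y=0$. Note that $D_y=\operatorname{span}\{h^i-h^1\}$ is a rational subspace.

The projection of $D_0$ onto $\lambda$ contains $e^{i+1}-e^i$ for every $i$, so it has dimension at least $n$. The projection of $\Lambda_0$ onto $\lambda$ is zero, because $R(h^1)$ is bounded. With $d=\dim D_y-\dim\Lambda_y$ we obtain

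$$\operatorname{rank}\sigma=(\dim D_0-\dim\Lambda_0)+d\ge n+d.$$

We claim that $\sigma$ is not surjective. Otherwise $\{\delta\in D:\sigma(\delta)>0\}$ is a nonempty open cone in $D$. Its projection is an open cone in the rational space $D_y$, so it contains some $\delta$ with $\delta_y\in\mathbb Z^k$. Adding $\delta$ to a point of $R$ with $y=h^1$ gives a relative interior point of $R$ with integer $y$. From this point we can move slightly in every direction of $D_0$. Hence $R(y)$ has dimension at least $n\ge2$, which contradicts $R(y)\subseteq X$.

Thus $N\ge n+d+1$. Let $\pi$ be a linear map on $\mathbb R^k$ with kernel $\Lambda_y$, chosen rational if $R$ is rational. The family $(\pi(h^i))_{i=1}^n$ has dimension $d$, and it is empty by Lemma 2. □

### 4.2. A formulation with one inequality per bit

The logarithmic formulation spends two inequalities (5) on each bit. Kaibel and Weltge [8] showed that $k+1$ inequalities suffice to cut $\{0,1\}^k$ out of $\mathbb Z^k$. We need more than this, because the inequalities must also link $y$ to $\lambda$.

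We first show that $p+5$ fixed linear forms can cut out a segment on any coordinate axis of $\mathbb R^p$. The last four forms play a role similar to the four general inequalities in [11, Corollary 3] and [6].

For $u\in\mathbb R^p$ put $u_0=u_{p+1}=0$. For $0\le j\le p$ and $\varepsilon\in\{0,1\}$ define

$$d_j(u)=u_{j+1}-u_j,\qquad f_\varepsilon(u)=\sum_{i\equiv\varepsilon\ (\mathrm{mod}\ 2)}i\,u_i,\qquad g_\varepsilon(u)=\sum_{i\equiv\varepsilon\ (\mathrm{mod}\ 2)}(i-p-1)\,u_i.$$

**Lemma 5.** *Let $u\in\mathbb R^p$.*

1. *If $d_j(u)\le0$ for all $j$, then $u=0$.*
2. *Let $l\in[p]$ and $\varphi\ge0$. If $b(u)\le\varphi\max\{0,b(e^l)\}$ for all $p+5$ forms $b$ above, then $0\le u_l\le\varphi$ and $u_i=0$ for $i\ne l$.*

*Proof.* Part 1 follows from $0=u_0\ge\dots\ge u_{p+1}=0$. In part 2, the forms $d_j$ give

$$0=u_0\ge\dots\ge u_{l-1},\qquad u_l\ge\dots\ge u_{p+1}=0,\qquad u_l-u_{l-1}\le\varphi.\tag{7}$$

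Choose $\varepsilon\not\equiv l\pmod2$. Then $f_\varepsilon(e^l)=g_\varepsilon(e^l)=0$, so

$$0\ge(p+1-l)f_\varepsilon(u)+l\,g_\varepsilon(u)=(p+1)\sum_{i\equiv\varepsilon\ (\mathrm{mod}\ 2)}(i-l)u_i.$$

By (7), every term of the last sum is nonnegative. Hence $u_{l-1}=u_{l+1}=0$, and (7) gives the claim. □

To apply the lemma we need all steps in $\operatorname{supp}\lambda$ to use the same axis. The reflected Gray code provides this. By (G), its odd coordinates determine which even coordinate can change, and vice versa. One extra bit records which of the two kinds is changing.

Let $J_0$ and $J_1$ be the even and the odd elements of $\{2,\dots,m\}$. Start from $G_m$ and add a coordinate $0$, initially equal to $0$. Immediately before each step that changes a coordinate in $J_a$, insert a step that sets coordinate $0$ to $a$, unless it already has that value. Each word of $G_m$ now occurs once, or twice with different values of coordinate $0$. The list therefore consists of at least $2^m$ distinct words. Let $H$ be its first $n$ words.

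Regard $y_{J_a}$ as a vector of length $|J_a|$, with its entries in increasing order of index. Let $B$ consist of:

- $\pm y_0$ and $\pm y_1$;
- $d_j(y_{J_a})$ for $a\in\{0,1\}$ and $0\le j\le|J_a|$;
- $f_\varepsilon(y_{J_0})+f_\varepsilon(y_{J_1})$ and $g_\varepsilon(y_{J_0})+g_\varepsilon(y_{J_1})$ for $\varepsilon\in\{0,1\}$.

Then $|B|\le4+(m+1)+4=m+9$.

**Proposition 4.** *For these $H$ and $B$, the polyhedron $Q(H,B)$ is a sharp formulation with encoding $H$.*

*Proof.* Let $(\lambda,y)\in Q(H,B)$ with $y$ integer, and let $U=\operatorname{supp}\lambda$. Let $o^v$ be the coordinatewise minimum of $h^{v-1}$ and $h^v$. Put

$$u=y-\sum_v\lambda_vo^v,\qquad\varphi_l=\sum_{v:\ \text{step }v\text{ changes }l}\lambda_v.$$

Each step changes at most one coordinate, so the inequalities in (4) read

$$b(u)\le\sum_l\varphi_l\max\{0,b(e^l)\}\qquad\forall b\in B.\tag{8}$$

Call coordinate $j$ *settled* if $0\le u_j\le\varphi_j$, which is (5). By Lemma 1, if $j$ is settled, then every step in $U$ has an endpoint that agrees with $y$ in coordinate $j$. We show that all coordinates are settled.

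Coordinates $0$ and $1$ are settled by the first four forms. Let $a=y_0$. A step that changes a coordinate in $J_{1-a}$ has value $1-a$ in coordinate $0$ at both endpoints, so it is not in $U$. Thus $\varphi$ vanishes on $J_{1-a}$. By (8) and Lemma 5(1), $u$ also vanishes on $J_{1-a}$, and these coordinates are settled.

Now suppose a step in $U$ changes $l\in J_a$. It is constant on the settled coordinates $J_{1-a}\cup\{1\}$, so it agrees with $y$ there. This set contains $l-1$. By (G), $l-1$ is the smallest $j\in J_{1-a}\cup\{1\}$ with $y_j=1$. Hence $l$ is determined by $y$, and at most one $l\in J_a$ has $\varphi_l>0$.

If there is no such $l$, Lemma 5(1) gives $u_{J_a}=0$. If there is one, then $u$ and $\varphi$ vanish on $J_{1-a}$, so (8) reduces to the hypothesis of Lemma 5(2) for $u_{J_a}$. In both cases all coordinates in $J_a$ are settled.

Since a step changes at most one coordinate, $y$ is an endpoint of every step in $U$. Lemma 1(2) completes the proof. □

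**Theorem 2.** *For every $n\ge2$,*

$$n+m+1\le\mathrm{xrc}_{\mathbb Q}(n)\le\mathrm{rc}_{\mathbb Q}(n)\le n+m+10.$$

*The lower bound holds for every rational MIP formulation. The upper bound is met by a sharp, non-extended formulation with $m+1$ integer variables, one equation, and integer coefficients of absolute value $O(m^2)$.*

*Proof.* For a rational MIP formulation $R$, Proposition 3 and Lemma 3 give $n\le2^{\operatorname{size}(R)-n-1}$. The upper bound follows from Proposition 4. □

The formulation needs no separate bounds on $y$: its inequalities already force integer values of $y$ to be 0-1.

## 5. Irrational formulations

The definition of $\mathrm{rc}$ in [11] allows arbitrary real coefficients, and Lemma 3 does not apply to them. Real empty families turn out to be related to the hollow polytopes that Zakharov [15] uses in the Erdős–Ginzburg–Ziv problem.

### 5.1. Lower bound

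We use three known results.

- **(K)** (Kronecker's theorem.) Let $G$ be a subgroup of a finite-dimensional real vector space. A point $u$ lies in the closure of $G$ if every linear form that is integer on $G$ is integer at $u$.
- **(V)** [14, Theorem 1.1]. For every finitely generated subring $A\subseteq\mathbb R$ containing $1$, there are a prime $p$ and a unital ring homomorphism $A\to\mathbb F_p$.
- **(Z)** [15, Proposition 1.3]. Let $d\geq1$, let $p$ be prime, and let $v^1,\dots,v^n\in\mathbb F_p^d$. Suppose that $\alpha\in\mathbb Z_+^n$, $\sum_i\alpha_i=p$ and $\sum_i\alpha_iv^i=0$ together imply that some $\alpha_i$ equals $p$. Then $n\le\binom{2d-1}d+1$.

The following argument extends the reduction modulo $p$ in [15, Proposition 1.5] from rational to real points.

**Proposition 5.** *An empty family of dimension $d$ has at most $4^d$ members.*

*Proof.* The case $d=0$ is trivial, so let $d\ge1$ and $x^1,\dots,x^n\in\mathbb R^d$. For each nonempty $I\subseteq[n]$, let $G_I$ be the group generated by the differences $x^i-x^j$ with $i,j\in I$, and let $E_I$ be its linear span.

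The linear forms on $E_I$ that are integer on $G_I$ form a finitely generated group, because they are determined by their values on finitely many differences. Choose generators and represent them as inner products with the vectors of a finite set $W_I\subseteq\mathbb R^d$. Let $A$ be the ring generated by $1$, the entries of the $x^i$, and the entries of the vectors in all the sets $W_I$. Take $\psi:A\to\mathbb F_p$ from (V), applied entrywise to vectors.

Suppose $\alpha\in\mathbb Z^n_+$ satisfies $\sum_i\alpha_i=p$ and $\sum_i\alpha_i\psi(x^i)=0$, and that its support $I$ has at least two elements. Fix $j\in I$. For $w\in W_I$, the number $\sum_i\alpha_i\,w\cdot(x^i-x^j)$ is an integer. Its image under $\psi$ is

$$\psi(w)\cdot\Big(\sum_i\alpha_i\psi(x^i)-p\,\psi(x^j)\Big)=0,$$

so it is divisible by $p$. Thus $u=\frac1p\sum_i\alpha_ix^i$ satisfies $w\cdot(u-x^j)\in\mathbb Z$ for all $w\in W_I$.

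By (K), applied in $E_I$, the point $u$ lies in the closure of $x^j+G_I$. It also lies in the relative interior of $\operatorname{conv}\{x^i:i\in I\}$, whose affine hull is $x^j+E_I$. Hence this relative interior contains a point of $x^j+G_I$. That point is a convex combination with all weights in $I$ positive, which contradicts emptiness.

The vectors $\psi(x^i)$ therefore satisfy the hypothesis of (Z), and $n\le\binom{2d-1}d+1\le4^d$. □

### 5.2. Upper bound

Let

$$C=\{0,e^1,e^2,e^3,e^4\}\cup\big(e^5+\{0,e^6,e^7,e^6+e^7\}\big)\subseteq\{0,1\}^7,\qquad M=\begin{pmatrix}1&0&1&0&1&-1&1\\0&1&1&0&0&1&1\\0&0&0&-1&1&0&0\end{pmatrix}.$$

The nine points $Mw$, $w\in C$, are an affine copy of a configuration of Elsholtz [4]; see also [15, Section 1.4].

**Lemma 6.** *If $w\in\operatorname{conv}C$ and $Mw\in\mathbb Z^3$, then $w$ is rational.*

*Proof.* The third coordinate of $Mw$ is $-1$, $0$ or $1$. If it is $-1$, then $w=e^4$. If it is $1$, then $w=e^5+\alpha e^6+\beta e^7$ and $Mw=(1-\alpha+\beta,\ \alpha+\beta,\ 1)$, so $2\alpha,2\beta\in\mathbb Z$.

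If it is $0$, the weight of $e^4$ in $w$ equals the total weight of the last four words of $C$. Then $w$ is a convex combination of $0,e^1,e^2,e^3$ and the midpoints between $e^4$ and those four words. The first two rows of $M$ map these eight points to the four corners and the four edge midpoints of $[0,1]^2$, respectively. An integer point of this square is an extreme point, so $w\in\{0,e^1,e^2,e^3\}$. □

Three inequalities will thus control nine alternatives instead of eight. The remaining ambiguity is removed by a single form whose coefficients are linearly independent over $\mathbb Q$, a device also used in [1, 8].

Let $r=\lceil\log_9n\rceil$ and $s=\lceil\log_2r\rceil$, and fix distinct $a^1,\dots,a^r\in\{0,1\}^s$. A code has the form $y=(w,a,c)$. It consists of *cells* $w=(w^1,\dots,w^r)\in C^r$, an *address* $a\in\{0,1\}^s$ and a *control bit* $c$.

Order $C^r$ so that consecutive elements differ in exactly one cell, using the same reflection as for $G_r$. Follow this order, starting with $a=a^1$ and $c=0$. To change cell $l$, first move the address to $a^l$ along a shortest path in the cube, one bit per step. Then perform one *write step*, which changes cell $l$ and flips $c$ simultaneously. This produces at least $9^r\ge n$ distinct words. Let $H$ be the first $n$ of them.

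Choose $\theta\in\mathbb R^{7r}$ with entries linearly independent over $\mathbb Q$. Let $\beta_1(w),\beta_2(w),\beta_3(w)$ be the entries of $\sum_lMw^l$, and let $\beta_4(w)=\theta\cdot w$. Fix $K$ with $K\ge|\beta_i(w)-\beta_i(w')|$ for all $i$ and all $w,w'\in C^r$. Let $B$ consist of:

- (i) $\pm c$, and $\pm a_j$ for $j\in[s]$;
- (ii) $\pm\beta_i(w)\pm Kc$ for $i\in[4]$, with all four choices of signs;
- (iii) $-(Mw^l)_i$ for $l\in[r]$ and $i\in[3]$;
- (iv) $\sum_{l:\,a^l_j=\varepsilon}\ \sum_{i=1}^3(Mw^l)_i$ for $j\in[s]$ and $\varepsilon\in\{0,1\}$.

Then $|B|\le3r+4s+18$.

**Proposition 6.** *For these $H$ and $B$, the polyhedron $Q(H,B)$ is a sharp formulation with encoding $H$.*

*Proof.* Let $(\lambda,y)\in Q(H,B)$ with $y=(w,a,c)$ integer, and let $U=\operatorname{supp}\lambda$. Each step changes at most one coordinate of $(a,c)$. By (i) and Lemma 1, every step $v\in U$ therefore has an endpoint of the form $(w(v),a,c)$. Put $\bar w=\sum_{v\in U}\lambda_vw(v)$. We show that $w=\bar w$.

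In (ii), take the sign of $Kc$ positive if $c=1$ and negative if $c=0$. On each step $v\in U$, the resulting form is maximized at $(w(v),a,c)$. For write steps this follows from the choice of $K$, and on all other steps the form is constant. Hence

$$\beta_i(w)=\beta_i(\bar w)\qquad\forall i\in[4].\tag{9}$$

All write steps in $U$ have address $a$, so they change the same cell $l^*$. If there are none, choose $l^*$ arbitrarily. Every cell $l\ne l^*$ is constant on each step in $U$, so (iii) gives $Mw^l\ge M\bar w^l$.

For such an $l$, choose $j$ with $a^l_j\ne a^{l^*}_j$ and put $\varepsilon=a^l_j$. The corresponding form in (iv) involves cell $l$ but not cell $l^*$. Its value at $w$ is therefore at most its value at $\bar w$. Together with the inequalities from (iii), this forces $Mw^l=M\bar w^l$. By (9) for $i\le3$, the same equality holds for $l^*$.

Thus every $M\bar w^l$ is integer, and $\bar w$ is rational by Lemma 6. Now (9) for $i=4$ says that $\theta\cdot(w-\bar w)=0$, so $w=\bar w$. An integer convex combination of 0-1 vectors equals each vector of positive weight. Hence $w(v)=w$ for all $v\in U$, and Lemma 1(2) applies. □

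**Theorem 3.** *For every $n\ge2$, with $r=\lceil\log_9n\rceil$,*

$$n+1+\tfrac12\log_2n\le\mathrm{xrc}(n)\le\mathrm{rc}(n)\le n+3r+4\lceil\log_2r\rceil+19.$$

*The lower bound holds for every MIP formulation with real coefficients. For all sufficiently large $n$, we have $\mathrm{rc}(n)\le n+0.947\log_2n$, which is less than the size of any rational MIP formulation.*

*Proof.* The lower bound follows from Propositions 3 and 5, and the upper bound from Proposition 6. The last claim follows from $3/\log_29<0.947$ and Theorem 2. □

## 6. Further relations between complexity measures and future work

The convex hull of $X$ is the simplex $\Delta$, whose size and extension complexity are both $n+1$. For all sufficiently large $n$, Theorems 1–3 give

$$n+1<\mathrm{xrc}(n)\le\mathrm{rc}(n)<\mathrm{xrc}_{\mathbb Q}(n)\le\mathrm{rc}_{\mathbb Q}(n)<\mathrm{xmc}(n)=\mathrm{mc}(n),$$

and each strict inequality has a gap of order $\log n$. In particular, a non-extended formulation can be smaller than every extended embedding formulation of the same disjunction. This is one of the comparisons raised in [11, Section 7].

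Our bounds guarantee $\mathrm{rc}_{\mathbb Q}(n)<\mathrm{xmc}(n)$ once $n>2^{11}$. They concern size only, and we make no claim about solver performance. Also, Theorem 1 assumes one code per segment. For the redundant formulations of [11, Definition 17], we prove only the lower bounds of Theorems 2 and 3.

We leave open the exact additive constant in Theorem 2 and the coefficient of $\log_2n$ in Theorem 3. It would also be interesting to know whether the logarithmic term in the embedding formulations for grid triangulations [11, Corollary 8] is optimal.
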